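# Transfer without Pre-training: Optimal Rates and Collapse for a Hub of Fine-Tuned Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for linear regression when no source is rich in data. Tasks arrive one at a time, each with $n\ll d$ samples and its own unknown, well-conditioned covariance. Each task fits a penalized linear probe on the models published by its predecessors, fine-tunes until it interpolates its noisy labels, and publishes its weights. We prove that this process learns the shared representation starting from an empty hub. For any $m$ tasks within mean squared distance $\epsilon^2$ of a $k$-dimensional subspace, with $n\gtrsim k\log m$ and a suitable penalty, the published models have average excess risk

$$\tilde O\Big(\epsilon^2+\frac{\sigma^2k}{n}+\frac{(1+\sigma^2)kd}{mn}+\frac{\sigma^2n}{d}\Big).$$

No task diversity is assumed. The first three terms are the minimax rate of a learner that pools all the data. The last term is paid by every interpolator, and one extra least squares fit removes it. We also show that the penalty must grow with $m$. With a fixed penalty, a hub can reach nearly the oracle risk and then collapse to excess risk $\Omega(\sigma^2)$. We determine the worst-case time of this collapse up to constants.

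## 1 Introduction

A learner with few labeled samples seldom trains from scratch. It downloads models trained by others, fits a small head on top of them, and fine-tunes the result. It may then upload its own model for later learners to use. Weights circulate in such a *hub*, while the data stay with their owners.

Singh and Diggavi [1] analyzed one step of this practice for linear regression in dimension $d$. Their target fits a head on the span of several pre-trained representations (Phase 1) and then fine-tunes to interpolation (Phase 2). Their guarantees require diverse sources, each with $n_S\gg d$ samples, so every source can solve its own problem unaided. The target pays for the dimension of the whole span, which can grow with the number of sources.

This leaves open where useful pre-trained models come from when *every* learner is short of data. Suppose that each source was once a few-shot target, trained by the same two phases on the models available before it. There are reasons to expect failure. The first models recover only about an $n/d$ fraction of the signal. Their errors are systematic, because the covariances are unknown and anisotropic. Each model also memorizes its label noise and passes it on, and the hub soon holds more models than a task has samples.

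The theory of *benign overfitting* [2, 3] adds another reason. Minimum-norm interpolation generalizes when the signal lies in a few directions of large variance. Well-conditioned covariances have no such directions.

In this paper we show that the hub creates these directions by itself, and does so at the optimal statistical rate.

**Key Contributions:** We analyze the recursive use of probing and fine-tuning on an arbitrary sequence of tasks near a $k$-dimensional subspace.

- The published weights develop a principal subspace that approximates the incoming tasks. Its dimension is $O(k\log m)$ when the representation is shared exactly (Theorem 1). A new target can use it as a pre-trained representation (Corollary 1).
- The published interpolators attain the rate in the abstract (Theorem 2). Up to one logarithmic factor, no interpolating method does better, even with all the data in advance. Least squares on the principal subspace is optimal in the same sense among all methods (Theorem 3).
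- Let $\tau$ be the penalty of the probe. The guarantee covers order $\tau d/\sigma^2$ tasks, and this horizon is sharp. For any condition number above one there is a Gaussian design on which all but $O(\tau d/\sigma^2)$ published models have excess risk $\Omega(\sigma^2)$ (Theorem 4).

The proof of the upper bounds rests on two estimates that support each other. While the hub has few large directions, each error lowers a log-determinant on the unknown subspace, so the total error is small. Creating a large direction in turn requires a fixed amount of total error, so few are created.

### 1.1 Related Work

Shared linear representations have mostly been studied with all tasks available together. Du et al. [4] analyze a nonconvex joint minimizer with $n\gg d$. For isotropic features, Tripuraneni et al. [5] analyze a moment method and local minima of a factorized loss. The latter analysis needs $n\gtrsim k^4\log m$; see the comparison in [6]. The trace-norm bound of Boursier et al. [6], also for isotropic features, is informative for $n\gg\sqrt{kd}$. Niu et al. [7] obtain optimal subspace rates for diverse tasks. They allow task-specific covariances $\Sigma_t$, but assume that the vectors $\Sigma_t\theta_t^*$, rather than the parameters, share a subspace.

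The lifelong learners of [8, 9, 10] need no diversity, but request many extra samples whenever their representation fails. Online methods with a fixed sample size per task give square-root rates for Lipschitz losses [11, 12]. Here the sample size is fixed, the rate is fast, and a task passes on only its trained predictor.

Closest in setting are [1] and the work of Boharon and Dar [13]. The latter debiases multiple overparameterized source models, trained separately, and its theory assumes isotropic Gaussian source inputs. Sun et al. [14] study interpolation in a norm learned during a separate meta-training stage. Probing before fine-tuning is advocated in [15], and building on frozen predecessors in [16]. Our collapse differs from that caused by synthetic training data [17], since every label here is fresh and real.

Several ingredients have precedents. The recursion is a one-pass relative of reweighted least squares for low-rank matrices [18, 19]. It also resembles the subspace tracker GROUSE, which keeps a basis of fixed rank and which Zhang and Balzano [20] analyze through a determinant. Our potential is akin to theirs and to the elliptical potential of online regression [21]. Lemma 1 uses the split into large and small eigenvalues from [2, 3]. The lower bound for interpolators is that of Muthukumar et al. [22].

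### 1.2 Paper Organization

Section 2 gives the model and Section 3 the training rule. Section 4 states the results. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds. Section 8 concludes.

## 2 Problem Setup and Notation

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudo-inverse. The orthogonal projection onto a subspace or column space $U$ is $P_U$, and $P_U^\perp=I-P_U$. The constants $c,C$, and those hidden in $\lesssim$, are positive and depend only on the parameters $\rho,\kappa$ of Assumption 2.

**Setup:** There are $m$ tasks with fixed parameters $\theta_1^*,\dots,\theta_m^*\in\mathbb R^d$. Task $t$ observes

$$y_t=X_t\theta_t^*+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_n).$$

The $n$ rows of $X_t$ are i.i.d. with covariance $\Sigma_t$. All designs and noise vectors are independent. The excess risk of $\theta$ on task $t$ is

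$$\mathrm{EER}_t(\theta)=\|\Sigma_t^{1/2}(\theta-\theta_t^*)\|^2 .$$

Task $t$ sees only its own data and the hub $\Theta_t=[\hat\theta_1,\dots,\hat\theta_{t-1}]$ of earlier models. It publishes one vector $\hat\theta_t$, which is never revised. The hub $\Theta_1$ is empty.

## 3 Learning with a Hub of Fine-Tuned Models

We ask that the tasks share a representation on average.

**Assumption 1 (Approximately shared representation).** All $\|\theta_t^*\|\le1$. For some $\epsilon\in[0,1]$ and some $V\in\mathbb R^{d\times k}$ with $k\ge 1$ orthonormal columns,

$$\frac1m\sum_{t=1}^m\|P_V^\perp\theta_t^*\|^2\le\epsilon^2.$$

We write $v_t=P_V\theta_t^*$. The training rule has one parameter $\tau>0$, and we put $\lambda=\tau n/d$.

### 3.1 Phase 1: Probing the hub

Task $t$ fits a head on the earlier models:

$$\hat w_t=\arg\min_w\ \|X_t^\dagger(y_t-X_t\Theta_tw)\|^2+\lambda\|w\|^2 .$$

In our regime $X_tX_t^\top$ is comparable to $dI$. The objective is therefore comparable to a multiple of the ridge objective $\frac1n\|y_t-X_t\Theta_tw\|^2+\tau\|w\|^2$.

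### 3.2 Phase 2: Fine-tuning and publishing

Gradient descent on the squared loss, started from $\Theta_t\hat w_t$ with a small step size, converges to

$$\hat\theta_t=\Theta_t\hat w_t+X_t^\dagger(y_t-X_t\Theta_t\hat w_t).$$

This is the published model. The rule differs from that of [1] in the weighting and penalty of the probe, and in using the same samples for both phases.

When $X_t$ has full row rank, the two phases together minimize $\lambda\|w\|^2+\|\theta-\Theta_tw\|^2$ subject to $X_t\theta=y_t$. This is minimum-norm interpolation with the feature matrix $X_t[\lambda^{-1/2}\Theta_t,\ I]$. Hence

$$\hat\theta_t=H_tX_t^\top(X_tH_tX_t^\top)^{-1}y_t,\qquad H_t=I+\lambda^{-1}\Theta_t\Theta_t^\top. \tag{1}$$

The *principal subspace* $U_t$ of the hub is the span of the eigenvectors of $H_t$ with eigenvalue greater than $2$. Thus

$$P_{U_t}^\perp\preceq2H_t^{-1}. \tag{2}$$

Computing $\hat\theta_t$ does not involve $U_t$. A task may, however, also compute the least squares fit $\tilde\theta_t\in\arg\min_{\theta\in U_t}\|y_t-X_t\theta\|$ for its own use.

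## 4 Main Results

### 4.1 Results for the learned representation

**Assumption 2 (Features).** Each row of $X_t$ has the form $\Sigma_t^{1/2}\bar x$, where $\kappa^{-1}I\preceq\Sigma_t\preceq I$. The coordinates of $\bar x$ are independent and centered, with unit variance and sub-Gaussian norm at most $\rho$.

**Note on Assumptions:** Independent coordinates are also assumed in [2], and bounded condition numbers in [7]. The covariances are unknown and may change arbitrarily between tasks. The parameters need not be random or diverse, and a new direction of $V$ may first appear at any time.

Define

$$\psi=\frac{k\tau d}{mn},\qquad L=\log\Big(e+\frac1\psi\Big),\qquad \mathcal R=\epsilon^2+\psi L .$$

For $\delta\in(0,1)$ and a sufficiently large $C_0=C_0(\rho,\kappa)$, we require

$$\tau\ge C_0\Big(1+\sigma^2+\frac md(\sigma^2+\epsilon^2)\Big),\qquad C_0\Big(kL+\log\frac m\delta\Big)\le n\le\frac d{C_0}. \tag{3}$$

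These conditions imply $\psi\ge1/m$, so $L\le\log(e+m)$.

**Theorem 1 (The hub learns the representation).** Under Assumptions 1 and 2 and condition (3), the following hold with probability at least $1-\delta$.

(a) For every $t\le m+1$, $\ \dim U_t\lesssim k\mathcal R/\psi=kL+k\epsilon^2/\psi$.

(b) $\displaystyle\frac1m\sum_{t=1}^m\|P_{U_t}^\perp\theta_t^*\|^2\le\frac2m\sum_{t=1}^m\theta_t^{*\top}H_t^{-1}\theta_t^*\lesssim\mathcal R$.

(c) For $t\le\min\{m,c\tau d/n\}$, we have $U_t=\{0\}$ and $\|\hat\theta_t\|^2\lesssim(1+\sigma^2)n/d$.

**Corollary 1 (Transfer to a new target).** In the setting of Theorem 1, let $U=U_{m+1}$. Consider a target with parameter $\theta_0^*$, features satisfying Assumption 2, and $n_0\ge C(k\mathcal R/\psi+\log(1/\delta))$ fresh samples. With probability at least $1-2\delta$, least squares on $U$ has excess risk

$$\lesssim\ \|P_U^\perp\theta_0^*\|^2+\frac{\sigma^2}{n_0}\Big(\frac{k\mathcal R}{\psi}+\log\frac1\delta\Big).$$

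Suppose further that $\theta_0^*$ is drawn, independently of the sources, from a distribution on $\{\theta:\|\theta\|\le1,\ \|P_V^\perp\theta\|\le\epsilon\}$.

(i) If the source parameters are i.i.d. from the same distribution, then $\mathbb E\|P_U^\perp\theta_0^*\|^2\lesssim\mathcal R+\delta$.

(ii) If the source parameters are fixed and $\mathbb E[v_0v_0^\top]\preceq\frac Dm\sum_tv_tv_t^\top$ for some $D\ge1$, then $\mathbb E\|P_U^\perp\theta_0^*\|^2\lesssim D\mathcal R+\delta$.

**Discussion:** Assumptions 4 and 5 of [1] give the covariance condition in (ii) with $D=O(1)$. Case (i) needs no diversity. For $\epsilon=0$, the target pays for $O(kL)$ dimensions although the published models may span all of $\mathbb R^d$. The sources need order $k\log m$ samples each, compared with order $d$ in [1].

### 4.2 Results for the excess risk

**Theorem 2 (Risk of the hub).** Under the hypotheses of Theorem 1, with probability at least $1-\delta$,

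$$\frac1m\sum_{t=1}^m\mathrm{EER}_t(\hat\theta_t)\lesssim\mathcal R+\frac{\sigma^2n}{d},\qquad\qquad \frac1m\sum_{t=1}^m\mathrm{EER}_t(\tilde\theta_t)\lesssim\mathcal R .$$

If the bound on $\tau$ in (3) holds with equality, then

$$\mathcal R\lesssim\epsilon^2+L\Big(\frac{\sigma^2k}{n}+\frac{(1+\sigma^2)kd}{mn}\Big). \tag{4}$$

**Theorem 3 (Optimality).** Let the features be $\mathcal N(0,I)$, with $n\le d/2$ and $k\le\min\{m,d\}$. Any estimators $\theta_1',\dots,\theta_m'$ computed from all $m$ datasets satisfy

$$\sup\ \mathbb E\,\frac1m\sum_{t=1}^m\mathrm{EER}_t(\theta_t')\gtrsim\min\Big\{1,\ \epsilon^2+\frac{\sigma^2k}{n}+\frac{(1+\sigma^2)kd}{mn}\Big\},$$

where the supremum is over parameters obeying Assumption 1. Moreover, with probability at least $1-2me^{-cn}$, for every $t$, every $\theta$ with $X_t\theta=y_t$ has $\mathrm{EER}_t(\theta)\gtrsim\sigma^2n/d$.

**Discussion:** Exchanging only weights, in a single pass, loses at most the factor $L$ against pooling the data. For constant $\sigma$, the published interpolators are consistent on average when $\epsilon\to0$, $k\log m\ll n\ll d$ and $mn\gg kd$. An isolated interpolator on the same data is close to the zero predictor, by Theorem 1(c) with $t=1$. Benign overfitting is therefore produced by the reuse of models.

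The choice of $\tau$ does not involve $k$. The value $\tau=C_0(1+\sigma^2)(1+m/d)$ also satisfies the first part of (3) and does not involve $\epsilon$.

### 4.3 Results for collapse

Condition (3) asks for $\tau\gtrsim m\sigma^2/d$. This requirement cannot be dropped.

**Theorem 4 (Collapse).** For every $\kappa>1$ there are an integer $J$ and a constant $C_1$ with the following property. Let all tasks have features $\mathcal N(0,P_S+\kappa^{-1}P_S^\perp)$, where $\dim S=Jn$. Let $\|\theta_t^*\|\le1$ be arbitrary, and suppose that

$$\sigma>0,\qquad\tau\ge C_1(1+\sigma^2),\qquad C_1\log(2m/\delta)\le n\le d/C_1.$$

Then, with probability at least $1-\delta$, all but at most $C\tau d/\sigma^2$ of the $m$ tasks have $\mathrm{EER}_t(\hat\theta_t)\ge c\sigma^2$.

**Discussion:** Take this design with $\epsilon=0$, fix a sufficiently large $\tau$, and assume the conditions on $n$. As $m$ grows, the hub passes through three regimes.

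| Number of tasks | Published models | Result |
|---|---|---|
| $m\le c\tau d/n$ | squared norm $O((1+\sigma^2)n/d)$ | Theorem 1(c) |
| $k\tau d/n\ll m\le c\tau d/\sigma^2$ | average risk $\tilde O\big(k\tau d/(mn)+\sigma^2n/d\big)$ | Theorem 2 |
| $m\ge C\tau d/\sigma^2$ | average risk $\Omega(\sigma^2)$ | Theorem 4 |

At the end of the second regime the risk is $\tilde O(\sigma^2k/n+\sigma^2n/d)$, as for an interpolator that knows $V$. After a constant factor more tasks, it is at least of the order of the noise variance. This happens even if all tasks are identical.

## 5 Proof for the Learned Representation

We use one standard fact and two elementary propositions.

**Claim 1 ([23, Theorem 4.6.1], [24, Theorem II.13]).** Let $Z\in\mathbb R^{N\times p}$ have independent, centered, isotropic rows of sub-Gaussian norm $\lesssim1$, and let $s\ge0$. With probability at least $1-2e^{-s^2}$, all unit vectors $u$ satisfy $\big|\|Zu\|-\sqrt N\big|\le C(\sqrt p+s)$. If the entries are independent standard Gaussians, each of the bounds

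$$\|Z\|\le\sqrt N+\sqrt p+s,\qquad \min_{\|u\|=1}\|Zu\|\ge\sqrt N-\sqrt p-s$$

holds with probability at least $1-e^{-s^2/2}$.

Write $X_t=\bar X_t\Sigma_t^{1/2}$. By Assumption 2, the claim applies to $\bar X_t^\top$, and to $\bar X_tO$ for any fixed $O$ with orthonormal columns.

We normalize the data by

$$A_t=X_t/\sqrt n,\qquad \zeta_t=z_t/\sqrt n,\qquad \bar y_t=A_t\theta_t^*+\zeta_t .$$

Let $\mathcal F_t$ be generated by $A_t$ and the data of tasks $1,\dots,t-1$. Then $\zeta_t$ is independent of $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable.

**Proposition 1.** Let $M_t$ be $\mathcal F_t$-measurable matrices with $\|M_t\|^2\le B$ and $\|M_t\|_F^2\le B'$. With probability at least $1-e^{-s}$,

$$\sum_{t=1}^m\|M_t\zeta_t\|^2\le\frac{\sigma^2}{n}(2mB'+4Bs).$$

*Proof.* We may assume $\sigma>0$. Put $\beta=n/(4\sigma^2B)$. The Gaussian moment generating function and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$ give

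$$\mathbb E\big[e^{\beta\|M_t\zeta_t\|^2}\mid\mathcal F_t\big]\le e^{2\beta\sigma^2B'/n}.$$

Iterate and apply Markov's inequality. $\square$

In the next proposition the weights may depend on all the data.

**Proposition 2.** Let $Z_1,\dots,Z_m$ be independent random $n\times d$ matrices, let $\mathcal B=\{W\in\mathbb R^{d\times j}:\|W\|\le1\}$, and let $\omega\in(0,\frac12]$. Suppose that for some $\beta_0,\beta_1>0$,

$$\mathbb P(\|Z_tW\|^2>\beta_0+\beta_1s)\le e^{-s}/m\qquad\text{for all }t,\ W\in\mathcal B,\ s\ge0.$$

Then, with probability at least $1-e^{1-d}$, for all $W\in\mathcal B$ and all $w_1,\dots,w_m\ge0$,

$$(1-\omega)^2\sum_tw_t\|Z_tW\|^2\le\beta_0\sum_tw_t+4\beta_1jd\log(3/\omega)\max_tw_t .$$

*Proof.* For fixed $W$ put $Y_t=(\|Z_tW\|^2-\beta_0)_+/\beta_1$. Integrating the tail gives $\mathbb Ee^{Y_t/2}\le1+1/m$, so $\mathbb Ee^{\sum_tY_t/2}\le e$.

Take an $\omega$-net of $\mathcal B$ in spectral norm with at most $(3/\omega)^{jd}$ points. By Markov's inequality and a union bound, $\sum_tY_t\le4jd\log(3/\omega)$ at every net point, except with probability $e(3/\omega)^{-jd}\le e^{1-d}$. At the net points this gives the claimed inequality for all weights, without the factor $(1-\omega)^2$.

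For any weights, $W\mapsto(\sum_tw_t\|Z_tW\|^2)^{1/2}$ is a seminorm. Its supremum on $\mathcal B$ is therefore at most $(1-\omega)^{-1}$ times its maximum on the net. $\square$

### 5.1 Supporting results

#### 5.1.1 The update in inverse form

Put $\gamma=n/d$ and $\eta=\gamma/\tau$, so that $k/\eta=m\psi$. When $A_t$ has full row rank, define

$$K_t=\gamma A_tH_tA_t^\top,\qquad M_t=\gamma H_tA_t^\top K_t^{-1},\qquad g_t=A_t^\top K_t^{-1}\bar y_t .$$

By (1), $\hat\theta_t=M_t\bar y_t=\gamma H_tg_t$. Hence $H_{t+1}=H_t+\eta H_tg_tg_t^\top H_t$, and the Sherman–Morrison formula gives

$$H_{t+1}^{-1}=H_t^{-1}-\frac{\eta\,g_tg_t^\top}{1+a_t},\qquad a_t=\frac{\bar y_t^\top K_t^{-1}\bar y_t}{\tau}. \tag{5}$$

We track two quadratic forms,

$$\ell_t(u)=(A_tu)^\top K_t^{-1}A_tu,\qquad b_t(u)=u^\top H_t^{-1}u .$$

#### 5.1.2 Regular steps

Let $r=\lceil C_*k\mathcal R/\psi\rceil$. The constant $C_*$ is fixed in Section 5.2, and $C_0$ is chosen after it. The implied constants in Section 5.1 depend on neither. By (3), $1\le k\mathcal R/\psi\le2n/C_0$, so $(r+1)/n$ is as small as we wish.

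Let $F_t=U_t+\operatorname{span}\{\theta_t^*,v_t\}$. Call step $t$ *regular* if $\dim U_t<r$ and

$$\frac1{2\kappa}I\preceq\gamma A_tA_t^\top\preceq2I, \tag{6}$$

$$\frac1{2\kappa}\|u\|^2\le\|A_tu\|^2\le2\|u\|^2\qquad\text{for all }u\in F_t. \tag{7}$$

Regularity is an $\mathcal F_t$-measurable event.

**Lemma 1 (One task).** At a regular step, with the index $t$ omitted, the following hold for every $u\in F$.

(a) $\|K^{-1}\|\le2\kappa$, $\ \|K^{-1}Au\|^2\le2\kappa\ell(u)$, $\ \ell(u)\le4\kappa\|u\|^2$, and $\gamma\ell(u)\le b(u)$.

(b) $\|MAu-u\|^2\lesssim\ell(u)$ and $b(u)\lesssim\ell(u)$.

(c) $\|P_U^\perp M\|^2\lesssim\gamma$, $\ \|M\|\lesssim1$, and $\|M\|_F^2\lesssim r+n\gamma$.

*Proof.* (a) Since $H\succeq I$, (6) gives $K\succeq I/(2\kappa)$. Together with (7) this yields the first three bounds. The last follows from $A^\top(AHA^\top)^{-1}A\preceq H^{-1}$.

(b) We have $\|P_U^\perp H\|\le2$ and $\|A\|^2\le2/\gamma$. So for every $w\in\mathbb R^n$,

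$$\|P_U^\perp Mw\|\le\sqrt{8\gamma}\,\|K^{-1}w\|,\qquad\|AP_U^\perp Mw\|\le4\|K^{-1}w\|. \tag{8}$$

Since $AM=I$, we have $A(P_UMAu-u)=-AP_U^\perp MAu$. The vector $P_UMAu-u$ lies in $F$, so (7) and (8) bound its norm by $4\sqrt{2\kappa}\|K^{-1}Au\|$. Adding $P_U^\perp MAu$ and using (8) and (a) proves the first claim.

For the second, direct substitution gives $b(MAu)=\gamma\ell(u)$. Since $H^{-1}\preceq I$,

$$b(u)\le2b(MAu)+2\|MAu-u\|^2\lesssim\ell(u).$$

(c) The first bound follows from (8). By (7) and (8),

$$\|P_UMw\|\le\sqrt{2\kappa}\,\|w-AP_U^\perp Mw\|\lesssim\|w\|.$$

Finally, $P_UM$ has rank less than $r$ and $P_U^\perp M$ has rank at most $n$. $\square$

#### 5.1.3 A high-probability event

At regular steps, put $B_t=b_t(v_t)+\psi$ and

$$\xi_t=A_t^\top K_t^{-1}\zeta_t,\qquad \mu_t=\frac{(A_tv_t)^\top K_t^{-1}A_t\theta_t^*}{\sqrt{B_t}},\qquad \nu_t=\frac{v_t^\top\xi_t}{\sqrt{B_t}} .$$

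Then $g_t^\top v_t/\sqrt{B_t}=\mu_t+\nu_t$. At all other steps set $\xi_t,\mu_t,\nu_t$ to zero.

**Lemma 2.** With probability at least $1-Cme^{-cn}$, all of the following hold.

(E1) For every $t\le m$, $\|\zeta_t\|^2\le2\sigma^2$, and step $t$ is regular if $\dim U_t<r$.

(E2) For $j\in\{1,r\}$, all $W\in\mathbb R^{d\times j}$ with $\|W\|\le1$, and all $w_t\ge0$,

$$\sum_tw_t\|A_tW\|^2\lesssim\sum_tw_t+\frac{jd}n\max_tw_t.$$

(E3) $\big\|\sum_t\xi_t\xi_t^\top\big\|\lesssim\sigma^2(m+d)/n$.

(E4) For every $T\le m$, $\ \sum_{t\le T}(\mu_t+\nu_t)^2\ge\frac12\sum_{t\le T}\mu_t^2-1/\eta$.

*Proof.* (E1) The noise bound is a chi-squared tail bound. Claim 1 for $\bar X_t^\top$ with $s=\sqrt n$ gives (6), since $n\le d/C_0$. The subspace $F_t$ is independent of $A_t$, and its dimension is at most $r+1$ when $\dim U_t<r$. Condition on $F_t$ and let $O$ be an orthonormal basis of $\Sigma_t^{1/2}F_t$. Claim 1 for $\bar X_tO$ with $s=c\sqrt n$ gives (7). Take a union bound over $t$.

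(E2) Write $\Sigma_t^{1/2}W=OR$, where $O$ has $j\le n$ orthonormal columns and $\|R\|\le1$. Apply Claim 1 to $\bar X_tO$ with deviation $\sqrt{s+\log(2m)}$. As $\log(2m)\le n$, we get $\|A_tW\|^2\le C(1+s/n)$ except with probability $e^{-s}/m$. Now use Proposition 2 with $\omega=\frac12$.

(E3) Fix $u$ in a $\frac12$-net of the unit sphere of size at most $5^d$. Let $p_t=A_tu/\|A_tu\|$, or zero if $A_tu=0$. Then $(u^\top\xi_t)^2=w_t\|A_tu\|^2$, where $w_t=(p_t^\top K_t^{-1}\zeta_t)^2$ at regular steps and $w_t=0$ otherwise.

By Lemma 1(a) and Proposition 1 with $s=3d$, we have $\sum_tw_t\lesssim\sigma^2(m+d)/n$ for all net points, except with probability $e^{-d}$. By (E1), $\max_tw_t\lesssim\sigma^2$. Then (E2) with $j=1$ gives $\sum_t(u^\top\xi_t)^2\lesssim\sigma^2(m+d)/n$. Passing from the net to the sphere costs a factor $4$.

(E4) Given $\mathcal F_t$, the variable $\mu_t$ is known and $\nu_t$ is a centered Gaussian. At a regular step, Lemma 1(a) and (3) bound its variance by

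$$\frac{\sigma^2\|K_t^{-1}A_tv_t\|^2}{nB_t}\le\frac{2\kappa\sigma^2}{n\gamma}\le\frac1{n\eta}.$$

Hence $\exp\big(-\frac{n\eta}4\sum_{t\le T}(2\mu_t\nu_t+\frac12\mu_t^2)\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality it stays below $e^{n/4}$ except with probability $e^{-n/4}$. On that event, $\sum_{t\le T}(2\mu_t\nu_t+\frac12\mu_t^2)\ge-1/\eta$ for all $T$, which implies (E4). $\square$

#### 5.1.4 The two main estimates

**Lemma 3 (Few large directions imply small total error).** On the event of Lemma 2, if steps $1,\dots,T$ are regular, then $\sum_{t\le T}\ell_t(\theta_t^*)\lesssim m\mathcal R$.

*Proof.* By Lemma 1(a), (7), (E1) and (3), we have $a_t\le8\kappa(1+\sigma^2)/\tau\le1$. Put

$$Q_t=V^\top H_t^{-1}V+\psi I_k,\qquad h_t=V^\top g_t.$$

By (5) and the matrix determinant lemma,

$$\log\frac{\det Q_t}{\det Q_{t+1}}=-\log\Big(1-\frac{\eta\,h_t^\top Q_t^{-1}h_t}{1+a_t}\Big)\ge\frac\eta2\,h_t^\top Q_t^{-1}h_t .$$

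Write $v_t=Vw$, where $\|w\|\le1$. Then $w^\top Q_tw\le B_t$, and Cauchy–Schwarz gives

$$h_t^\top Q_t^{-1}h_t\ge\frac{(g_t^\top v_t)^2}{B_t}=(\mu_t+\nu_t)^2 .$$

Since $Q_1=(1+\psi)I$ and $Q_{T+1}\succeq\psi I$, the logarithms sum to at most $kL$. With (E4), we obtain

$$\sum_{t\le T}\mu_t^2\le\frac{4kL+2}{\eta}\le6m\psi L. \tag{9}$$

Let $e_t=\theta_t^*-v_t\in F_t$. Cauchy–Schwarz for the form $\ell_t$ gives

$$\mu_t\sqrt{B_t}\ge\ell_t(v_t)-\sqrt{\ell_t(v_t)\ell_t(e_t)}.$$

Suppose that $\ell_t(v_t)\ge\max\{\psi,4\ell_t(e_t)\}$. Then the right side is at least $\ell_t(v_t)/2$. Also $B_t\lesssim\ell_t(v_t)$ by Lemma 1(b), so $\ell_t(v_t)\lesssim\mu_t^2$. Since $\ell_t(e_t)\le4\kappa\|e_t\|^2$, in every case

$$\ell_t(\theta_t^*)\le2\ell_t(v_t)+2\ell_t(e_t)\lesssim\mu_t^2+\psi+\|e_t\|^2 .$$

Sum over $t$, using (9) and Assumption 1. $\square$

**Lemma 4 (Each large direction costs error).** On the event of Lemma 2, suppose that steps $1,\dots,T$ are regular and that $\dim U_{T+1}\ge j$, where $j\in\{1,r\}$. Then $j\lesssim\eta\sum_{t\le T}\ell_t(\theta_t^*)$.

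*Proof.* Let $W$ have $j$ orthonormal columns in $U_{T+1}$. On this subspace $I-H_{T+1}^{-1}$ is at least $\frac12I$. Summing (5) gives $I-H_{T+1}^{-1}\preceq\eta\sum_{t\le T}g_tg_t^\top$.

Write $g_t=A_t^\top K_t^{-1}A_t\theta_t^*+\xi_t$ and put $w_t=\|K_t^{-1}A_t\theta_t^*\|^2$. Then

$$\frac j2\le\eta\sum_{t\le T}\|W^\top g_t\|^2\le2\eta\sum_{t\le T}w_t\|A_tW\|^2+2\eta j\,\Big\|\sum_t\xi_t\xi_t^\top\Big\| .$$

By Lemma 1(a), $w_t\lesssim\ell_t(\theta_t^*)\lesssim1$. Applying (E2) and (E3), and using $\eta d/n=1/\tau$, we get

$$\frac j2\le C\eta\sum_{t\le T}\ell_t(\theta_t^*)+Cj\,\frac{1+\sigma^2+\sigma^2m/d}{\tau}.$$

By (3) the last term is at most $Cj/C_0\le j/4$. $\square$

### 5.2 Proof of Theorem 1

Work on the event of Lemma 2. By (3) it has probability at least $1-\delta/2$.

We show by induction that $\dim U_t<r$ for all $t\le m+1$. This holds for $t=1$ because $H_1=I$. Suppose it holds for all $t\le T$, where $T\le m$. By (E1), steps $1,\dots,T$ are regular. If $\dim U_{T+1}\ge r$, then Lemmas 3 and 4 give

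$$r\le C'\eta m\mathcal R=C'k\mathcal R/\psi,$$

where $C'$ does not depend on $C_*$. Choosing $C_*=2C'$ makes this impossible. This proves (a) and shows that every step is regular. Lemma 3 now gives

$$\sum_{t=1}^m\ell_t(\theta_t^*)\lesssim m\mathcal R. \tag{10}$$

Part (b) follows from (2), Lemma 1(b) and (10).

For (c), Lemma 4 with $j=1$ and the bound $\ell_t(\theta_t^*)\le4\kappa$ show that $U_{T+1}\neq\{0\}$ forces $T\gtrsim1/\eta=\tau d/n$. When $U_t=\{0\}$, Lemma 1(c) gives $\|\hat\theta_t\|^2\lesssim\gamma\|\bar y_t\|^2\lesssim\gamma(1+\sigma^2)$. $\square$

## 6 Proof for the Excess Risk

### 6.1 Proof of Theorem 2

Since $\Sigma_t\preceq I$, it suffices to bound Euclidean errors. We remain on the event used in Section 5.2. Write

$$\hat\theta_t-\theta_t^*=(M_tA_t\theta_t^*-\theta_t^*)+M_t\zeta_t.$$

By Lemma 1(b) and (10), the squared norms of the first terms sum to $\lesssim m\mathcal R$.

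For the second terms, apply Proposition 1 with $s=d$ to $M_t$, replaced by zero at steps that are not regular. By Lemma 1(c), except with probability $e^{-d}$,

$$\sum_t\|M_t\zeta_t\|^2\lesssim\frac{\sigma^2(mr+d)}n+m\sigma^2\gamma .$$

Condition (3) gives $\sigma^2m/n\le1/\eta$ and $\sigma^2d/n\le1/\eta$. Therefore

$$\frac{\sigma^2(mr+d)}n\le\frac{2r}\eta\lesssim m\mathcal R. \tag{11}$$

This proves the bound for $\hat\theta_t$.

Next let $O_t$ be an orthonormal basis of $U_t$, and put $N_t=O_t(A_tO_t)^\dagger$, so that $\tilde\theta_t=N_t\bar y_t$. At a regular step $N_t$ has rank less than $r$. By (7), $\|N_t\|^2\le2\kappa$ and $N_tA_t$ is the identity on $U_t$. Since $P_{U_t}^\perp\theta_t^*\in F_t$,

$$\|\tilde\theta_t-\theta_t^*\|\le(1+2\sqrt\kappa)\,\|P_{U_t}^\perp\theta_t^*\|+\|N_t\zeta_t\|. \tag{12}$$

Square and sum. Theorem 1(b) controls the first terms, and Proposition 1 with (11) controls the second. The total failure probability is at most $\delta/2+2e^{-d}\le\delta$.

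Finally, when the bound on $\tau$ holds with equality,

$$\psi=C_0\Big(\frac{(1+\sigma^2)kd}{mn}+\frac{(\sigma^2+\epsilon^2)k}{n}\Big).$$

As $C_0kL\le n$, this gives (4). $\square$

### 6.2 Proof of Corollary 1

Condition on a hub satisfying Theorem 1. Claim 1 gives (7) for the target design on $U+\operatorname{span}\{\theta_0^*\}$, so (12) holds for the target. Proposition 1, applied to this single task, gives the risk bound.

For (i), the matrices $H_t$ are increasing. So (2) gives $\|P_U^\perp\theta_0^*\|^2\le2b_t(\theta_0^*)$ for every $t\le m$. Both $\theta_0^*$ and $\theta_t^*$ are independent of $H_t$, so $b_t(\theta_0^*)$ and $b_t(\theta_t^*)$ have the same law. Average over $t$ and apply Theorem 1(b) conditionally on the parameters. On the failure event use $b_t(\theta_t^*)\le1$.

For (ii), the same monotonicity gives, for a fixed hub,

$$\mathbb E_{\theta_0^*}\|P_U^\perp\theta_0^*\|^2\le2\epsilon^2+4\,\mathbb E_{\theta_0^*}b_{m+1}(v_0)\le2\epsilon^2+\frac{4D}m\sum_tb_t(v_t).$$

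Now use $b_t(v_t)\le2b_t(\theta_t^*)+2\|e_t\|^2$ and Theorem 1(b). The failure event contributes at most $\delta$. $\square$

## 7 Proof for Optimality and Collapse

### 7.1 Proof of Theorem 3

We first recall two standard Bayes bounds for one parameter of norm at most $R$, observed through $N$ samples.

*Hypercube prior.* Let $\sigma>0$. Draw $\theta$ uniformly from $\{\pm a\}^p\times\{0\}^{d-p}$, where $a^2=\min\{R^2/p,\sigma^2/(4N)\}$. Flipping one sign gives Kullback–Leibler divergence $2a^2N/\sigma^2\le\frac12$, and hence total variation at most $\frac12$. Each sign is therefore misestimated with probability at least $\frac14$. The Bayes risk is at least $pa^2/4\gtrsim\min\{R^2,\sigma^2p/N\}$. This is Assouad's argument.

*Sphere prior.* Let $N\le d/2$, and draw $\theta$ uniformly from the sphere of radius $R$. Given the data, the component of $\theta$ in the kernel of the design is symmetric about zero. The Bayes risk is at least its mean squared norm, which is $R^2(1-N/d)\ge R^2/2$.

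Each of the following four priors satisfies Assumption 1.

1. Independent sphere priors with $R=\epsilon$ give average risk at least $\epsilon^2/2$.
2. Independent hypercube priors with $p=k$ and $R=1$ give $\gtrsim\min\{1,\sigma^2k/n\}$.
3. Form $k$ groups of $j=\lfloor m/k\rfloor$ tasks, and give the remaining tasks parameter zero. Each group shares one independent hypercube parameter with $p=d$ and $R=1$. Here $N=jn$ and $kj\ge m/2$, so the average risk is $\gtrsim\min\{1,\sigma^2kd/(mn)\}$.
4. Use $k$ groups of size $j=\min\{\lfloor m/k\rfloor,\lfloor d/(2n)\rfloor\}$ in the same way, with sphere priors of radius $1$. The average risk is at least $kj/(2m)\gtrsim\min\{1,kd/(mn)\}$.

The largest of these four bounds gives the first assertion.

If $X_t\theta=y_t$, then $\|\theta-\theta_t^*\|\ge\|z_t\|/\|X_t\|$. Except with probability $2e^{-cn}$, we have $\|z_t\|^2\ge n\sigma^2/2$ and $\|X_t\|^2\le9d$. A union bound gives the second assertion. $\square$

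### 7.2 Proof of Theorem 4

The idea is that $S$ limits the total change of $H_t^{-1}$. The weaker directions outside $S$ then cannot grow much, so only $O(n)$ eigenvalues ever become large. Almost all tasks must fit their noise inside these few directions.

We keep the notation of Section 5.1.1. Put $c_2=(1-1/\kappa)/4$. Choose $\omega\in(0,\frac12]$ small and an integer $J>4$ large enough that

$$\frac{(1+\omega)(\sqrt J+2)^2}{\kappa(1-\omega)^2(\sqrt J-2)^2}\le1-2c_2. \tag{13}$$

Let $j=Jn$. Let $E_t$ be the span of the eigenvectors of $H_t$ with eigenvalue greater than $1/c_2$. It is independent of $A_t$.

By Claim 1 and chi-squared tail bounds, the following hold for all $t\le m$, except with probability $Cme^{-cn}$:

- inequality (6), together with $\|A_t\theta_t^*\|^2\le2$ and $\sigma^2/2\le\|\zeta_t\|^2\le2\sigma^2$;
- $A_tP_SA_t^\top\succeq(\sqrt J-2)^2I$;
- if $\dim E_t<2j$, then $\|A_tu\|\le(\sqrt{2J}+2)\|u\|$ for all $u\in E_t+\operatorname{span}\{\theta_t^*\}$.

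For fixed $W\in\mathbb R^{d\times j}$ with $\|W\|\le1$, Claim 1 also gives

$$\|A_tP_S^\perp W\|\le\kappa^{-1/2}\big(\sqrt J+2+\sqrt{2s/n}\big),$$

except with probability $e^{-n/2-s}\le e^{-s}/m$. So Proposition 2 applies to $Z_t=A_tP_S^\perp$ with

$$\beta_0=\frac{(1+\omega)(\sqrt J+2)^2}{\kappa},\qquad\beta_1=\frac{2(1+1/\omega)}{\kappa n}.$$

We work on the intersection of all these events. For large $C_1$ it has probability at least $1-\delta$.

Put $\alpha_t=K_t^{-1}\bar y_t$ and $w_t=\|\alpha_t\|^2/(1+a_t)$. By (6), $K_t\succeq I/(2\kappa)$ in every state of the hub. Hence $a_t\le1$ and $w_t\lesssim1+\sigma^2$. By (5),

$$G_T:=I-H_{T+1}^{-1}=\eta\sum_{t\le T}\frac{A_t^\top\alpha_t\alpha_t^\top A_t}{1+a_t}\preceq I .$$

*Step 1: the total change is bounded.* Taking the trace over $S$ gives

$$j\ge\operatorname{Tr}[P_SG_m]\ge\eta(\sqrt J-2)^2\sum_{t\le m}w_t. \tag{14}$$

In particular,

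$$\sum_{t\le m}\|\alpha_t\|^2\lesssim n/\eta=\tau d. \tag{15}$$

*Step 2: few eigenvalues become large.* Let $W$ have $j$ orthonormal columns in $S^\perp$. By Proposition 2, (14) and (13),

$$\operatorname{Tr}[W^\top G_TW]\le\eta\sum_{t\le m}w_t\|A_tP_S^\perp W\|^2\le(1-2c_2)j+Cj\,\frac{1+\sigma^2}\tau\le(1-c_2)j.$$

If $\dim E_{T+1}\ge2j$, then $E_{T+1}\cap S^\perp$ has dimension at least $j$. Choosing $W$ inside this intersection would make the trace exceed $(1-c_2)j$. Hence $\dim E_t<2j$ for all $t$.

*Step 3: the noise is fitted inside $E_t$.* We have $\hat\theta_t=\gamma H_tA_t^\top\alpha_t$ and $\|P_{E_t}^\perp H_t\|\le1/c_2$. As in (8), both $\|P_{E_t}^\perp\hat\theta_t\|$ and $\|A_tP_{E_t}^\perp\hat\theta_t\|$ are $\lesssim\|\alpha_t\|$. Interpolation gives $A_t(\hat\theta_t-\theta_t^*)=\zeta_t$. Using Step 2 and the third event above,

$$\frac\sigma{\sqrt2}\le\|A_t(P_{E_t}\hat\theta_t-\theta_t^*)\|+\|A_tP_{E_t}^\perp\hat\theta_t\|\lesssim\|P_{E_t}\hat\theta_t-\theta_t^*\|+\|\alpha_t\|\lesssim\|\hat\theta_t-\theta_t^*\|+\|\alpha_t\| .$$

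So for a small constant $c_3$, every task with $\|\alpha_t\|\le c_3\sigma$ has

$$\mathrm{EER}_t(\hat\theta_t)\ge\kappa^{-1}\|\hat\theta_t-\theta_t^*\|^2\ge c\sigma^2.$$

By (15), at most $C\tau d/\sigma^2$ tasks have $\|\alpha_t\|>c_3\sigma$. $\square$

## 8 Conclusion

Probing and fine-tuning, applied recursively, can produce their own pre-trained models. Few-shot learners who publish only interpolating weights learn a shared linear representation at the rate of a centralized learner, up to a logarithm and for any order of tasks. The same recursion accumulates label noise. A penalty of order $m\sigma^2/d$ suffices to contain this noise, and among penalties above a constant multiple of $1+\sigma^2$, this order is necessary in the worst case.

Several questions remain open. The factor $L$ separates the upper and lower bounds. The constants depend on the condition number, so the results do not cover rapidly decaying spectra. The collapse proof uses anisotropy, and we do not know whether exactly isotropic features also lead to collapse. Finally, the question in [1] about nonlinear networks has a natural counterpart here: whether a hub of fine-tuned networks can learn shared nonlinear features without pre-training.
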